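# One-Pass Non-Monotone Submodular Maximisation Subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for maximising a non-negative, possibly non-monotone, submodular function over a matroid of rank $r$ on $n$ elements. It reads the ground set once, in random order, and stores $\tilde O(r)$ elements. Its approximation ratio is $\frac{16}{1+17\sqrt5}-\epsilon$, which exceeds $0.41$ for small $\epsilon$. With probability $1-o(1)$ it finds a point of the matroid polytope with this guarantee, using $O(n)+\tilde O(r)$ value oracle calls and $n+o(n)+\tilde O(r)$ independence oracle calls. The leading constant $1$ in the last bound is optimal. This strengthens the $(\frac1e-\epsilon)$-approximation of Segui-Gasco and Shin, which needs $\tilde O(nr^2)$ value calls at best and scans the ground set repeatedly. To our knowledge, earlier polynomial-time algorithms with one pass and $\tilde O(r)$ memory had ratio below $0.32$.

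## 1 Introduction

Submodular functions model diminishing returns, and matroids model constraints such as quotas, assignments and acyclicity. In applications like cut problems and summarisation, adding an element can also lower the objective. We therefore assume that the objective is non-negative, but not that it is monotone.

For monotone objectives, continuous greedy attains the optimal ratio $1-\frac1e$ [1]. Its measured variant attains $\frac1e$ without monotonicity [2]. The non-monotone ratio was later raised to $0.401$ by Buchbinder and Feldman [3], to $\frac49$ by Aggarwal and Lu [4], and to $2\sqrt3-3\approx0.464$ by Aggarwal and Du [5]. No algorithm with polynomially many value calls reaches $0.471$ [4, 6]. The exact threshold of the continuous problem is studied in [7].

A second line of work asks how cheaply a good ratio can be obtained. Building on the decreasing thresholds of Badanidiyuru and Vondrák [8], Segui-Gasco and Shin [9] compute a fractional $(\frac1e-\epsilon)$-approximation with
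$$O\Big(\frac{nr^2}{\epsilon^4}\Big(\frac{\bar d+\underline d}{\bar d}\Big)^2\log^2\frac n\epsilon\Big)$$
value calls and $O(\frac n{\epsilon^2}\log\frac r\epsilon)$ independence calls, where all marginal values lie in $[-\underline d,\bar d]$. The same ratio is now known with $2^{O(1/\epsilon^4)}n\log r$ value calls [10], and through a Poisson process [11]. For monotone objectives, nearly linearly many calls to both oracles suffice [12]. All these algorithms return to each element many times.

Much less is known when each element may be read only once and the memory is $\tilde O(r)$. In adversarial order, the ratio $0.192$ of [13] was recently improved to $0.306$ [14]. In random order, Nematollahi, Vladu and Zhao [15] obtain $\frac12-\epsilon$, but in time exponential in $r$. Buchbinder, Feldman, Liu and Sarkar [16] turn an offline ratio $\alpha$ into the random-order ratio $\alpha/(1+\alpha)$. This gives about $0.317$ with [5], and by the hardness results it cannot give more than $0.321$ in polynomial time.

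Our contribution is to pass $\frac1e$ in this setting. Put
$$\rho=\frac{16}{1+17\sqrt5}=0.41011\ldots$$
For every fixed $\epsilon>0$, our algorithm makes one pass over the ground set in uniformly random order, knowing $n$. With probability $1-O(1/\log n)$, all of the following hold (Theorems 3.1, 3.9 and 3.10):

- It returns a point of the matroid polytope whose multilinear value is at least $\rho-\epsilon$ times the optimum.
- It stores $O(r\log^4n)$ elements and runs in polynomial time.
- It makes $O(n)+\tilde O(r)$ value calls, with no dependence on $\underline d/\bar d$.
- It makes $n+n/\ln n+\tilde O(r)$ independence calls.

Any algorithm with the first property needs $(1-o(1))(n-r)$ independence calls (Proposition 3.11). As in [9], the counts refer to the fractional solution. Rounding it costs $\tilde O(r^2)$ further independence calls and no further pass. In the offline model of [9] the random order is no assumption, since the algorithm can shuffle the input. We do not improve the best offline ratio. The gain is in the access to the ground set that a ratio above $\frac1e$ requires.

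**Definitions.** Let $f:2^E\to\mathbb R_{\ge0}$ with $|E|=n$, and write $f_S(e)=f(S+e)-f(S)$. The function is submodular if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. Let $\mathcal M=(E,\mathcal I)$ be a matroid of rank $r\ge1$, with rank function $\operatorname{rk}$ and polytope $P(\mathcal M)$. Loops are allowed. Let $OPT$ maximise $f$ over $\mathcal I$, and put $f^*=f(OPT)$.

The random set $R(y)$ contains each $e$ independently with probability $y_e$. The multilinear extension of $f$ is $F(y)=\mathbb E f(R(y))$. For weights $w$ we write $w(S)=\sum_{e\in S}w_e$. The notation $\tilde O$ hides powers of $\log n$. We use four known results.

**Lemma 1.1** ([17, Lemma 2.2]). *Let $g$ be submodular, and let the random set $A'\subseteq A$ contain each element of $A$ with probability $p$, not necessarily independently. Then $\mathbb E g(A')\ge(1-p)g(\emptyset)+p\,g(A)$.*

In particular, $F(py)\ge pF(y)$ for $p\in[0,1]$.

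**Lemma 1.2** ([18, Lemma 2.2]). *If a random set $Z$ contains each element with probability at most $p$, then $\mathbb E f(S\cup Z)\ge(1-p)f(S)$ for every fixed $S$.*

**Lemma 1.3** (Online conditional gradient [19]). *Let $Q$ be a polytope of Euclidean diameter at most $D$. There is a deterministic algorithm that, in rounds $t=1,\dots,T$, chooses $v_t\in Q$ and then receives an affine function $\phi_t$ whose gradient has norm at most $G$. It guarantees*
$$\max_{v\in Q}\sum_t\big(\phi_t(v)-\phi_t(v_t)\big)=O(DGT^{3/4}).$$
*It solves one linear optimisation over $Q$ per round. Each $v_t$ is a convex combination of the starting point and the optimisers found so far.*

**Lemma 1.4** (Swap rounding [20]). *Given $y$ as a convex combination of $t$ independent sets, $O(tr^2)$ independence calls produce a random $S\in\mathcal I$ with the following property. For every submodular $g$, the value $\mathbb E g(S)$ is at least the multilinear extension of $g$ at $y$.*

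In particular, $F\le f^*$ on $P(\mathcal M)$.

## 2 Algorithm

The algorithm has three stages. The first builds $K$ *layers* of a continuous greedy solution from a short prefix of the input. The second discards the elements that are no better than these layers and keeps the others in a *reserve*. The third lets reserve elements replace parts of the layers.

The difficulty is that an element may be discarded because it duplicates a layer element that is later replaced. We control this loss by basing the discarding test on the first $m\approx0.81K$ layers and allowing replacements only in the last $m$. The layers have nested spans, so the bottom $K-m$ layers are heavy enough to pay for the overlap of the two ranges.

Several ingredients come from earlier work:

- Filtering against a solution built on a prefix is the approach of [15, 16].
- The thresholds follow [8], and exact averaging over a constant number of random blocks follows [10].
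- Algorithm 3 adapts the comparison inequality of Aggarwal and Lu [4], which develops the double greedy argument [21].
- Reducing marginal values before a continuous phase is an idea of [22], and growing disjoint greedy sets together appears in [23].

**Parameters.** Let $K=\Theta(1/\epsilon)$ be an integer with $K\ge4$, and put $\eta=1/K$ and $N=K^2$. Let $m\le K$ be the largest integer with
$$(2m-K)(2m-K+1)\le 2K(K-m). \tag{1}$$
Then $K/2\le m<K$ and $m/K=\frac{1+\sqrt5}4+O(\eta)$. Set
$$\lambda=\frac Km=\sqrt5-1+O(\eta),\qquad \kappa=1+\lambda+\frac1{4\lambda}=\frac1\rho+O(\eta).$$
Note that $1<\lambda\le2$. Throughout, $O(\eta)$ hides an absolute constant, while other asymptotic bounds treat $K$ as constant.

Let $H$ be the least integer with $(1+\eta)^{-H}\le\eta/n$. The *prefix* consists of the first $KH+1$ *windows*, each of $\ell=\lfloor n/((KH+1)\ln n)\rfloor$ consecutive elements. We assume that $n$ exceeds a constant depending on $K$, since otherwise exhaustive search applies. Finally, set
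$$L_0=\Big\lceil\frac{24n\ln n}{\ell}\Big\rceil,\qquad L=(KH+1)L_0=O(\log^4n),\qquad T=\lceil c_KL^4\rceil,\qquad \sigma=\lceil TL^2\ln^2n\rceil,$$
where $c_K$ is a sufficiently large constant.

**The pass.** Every element accepted from the prefix joins one of the layers $B_1,\dots,B_K$ and one of the *columns* $D_1,\dots,D_N$. All of these start empty. Let $J\subseteq[N]$ contain each index independently with probability $\eta$, and write $D_J=\bigcup_{j\in J}D_j$. The current *score* of an element is
$$s(e)=\max_{j\in[N]}\ \mathbb E_J\big[f_{D_{J+j}}(e)\big].$$
It is computed exactly with $2^{N+1}$ value calls. For an element outside the columns, the score is at most $f(\{e\})$ and never increases as the columns grow.

> **Algorithm 1: Layers**
>
> 1. Let $d$ be the largest value $f(\{e\})$ of a non-loop in the first window, or $0$ if there is none. Put $\theta_h=d(1+\eta)^{-h}$ for $0\le h\le H$.
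> 2. For $k=1,\dots,K$ and, within each $k$, for $h=1,\dots,H$, read the next window, called window $(k,h)$.
>    - Accept an arriving $e$ if $\theta_h<s(e)\le\theta_{h-1}$, if $B_k+e\in\mathcal I$, and, when $k>1$, if $e\in\operatorname{span}(B_{k-1,h})$.
>    - On acceptance, record $w_e=s(e)$ and $\omega_e=\theta_h$. Add $e$ to $B_k$ and to a column attaining the maximum in $s(e)$.
>    - At the end of the window, let $B_{k,h}$ be the current $B_k$.

Put $B=\bigcup_kB_k$. We have $d\le f^*$, and $\omega_b\le w_b\le(1+\eta)\omega_b$ for $b\in B$. Let $D^k_j$ and $s_k$ be the columns and the score at the moment layer $k$ is completed, and put
$$\bar s(e)=\frac1m\sum_{k=1}^ms_k(e).$$
Call $e$ *covered* if $s_k(e)>\theta_h$ implies $e\in\operatorname{span}(B_{k,h})$, for all $k\le m$ and $1\le h\le H$. This takes at most $m$ independence calls to check, since only the least such $h$ matters for each $k$. The sets $W_h$ below let us skip the check for almost every element.

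> **Algorithm 2: Filter**
>
> Start with empty sets $V,W_1,\dots,W_H$. For each $e$ after the prefix:
>
> 1. If $f(\{e\})>d$, add $e$ to $V$ unless it is a loop, and go to the next element.
> 2. If $\bar s(e)\le\theta_H$, discard $e$. Otherwise find $h$ with $\theta_h<\bar s(e)\le\theta_{h-1}$.
> 3. If $W_h+e\notin\mathcal I$, discard $e$.
> 4. Otherwise add $e$ to $W_h$ if it is covered, and to $V$ if it is not.

**After the pass.** The set $V$ is the reserve. We first build disjoint sets $C_1,\dots,C_N\subseteq V$ with an independent union $C$. Let $d'=\max_{i\in V}f(\{i\})$, or $0$ if $V$ is empty. For each threshold $\theta=2^{-q}d'$, $q=1,\dots,\lceil\log_2n\rceil$, scan $V\setminus C$. Add $i$ to some $C_j$ with $f_{C_j}(i)>\theta$ whenever such a $j$ exists and $C+i\in\mathcal I$. At the end, put
$$u_i=\max\{0,\ \max_jf_{C_j}(i)\}\qquad(i\in V).$$

The possible replacements form the polytope
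$$Q=\prod_{k=K-m+1}^{K}P\big(\mathcal M|(B_k\cup V)\big).$$
A point $v=(v^k)_k\in Q$ determines the following objects.

- The vector $x(v)\in[0,1-\eta]^V$ is given by $x_i=\frac{1-\eta}m\sum_kv^k_i$.
- The vector $z\in[0,1]^B$ is given, for $b\in B_k$, by $z_b=1$ if $k\le K-m$ and by $z_b=v_b^k$ otherwise.
- The weight removed from layer $k$ is $\delta_k(v)=\sum_{b\in B_k}(1-z_b)\omega_b$.
- The random *background* is $Z=(D_J\cap R(z))\cup C_{J'}$. Here $C_{J'}=\bigcup_{j\in J'}C_j$, and $J'$ is a copy of $J$ conditioned to be non-empty.
- For $y\in[0,1]^V$, we put $\Psi_v(y)=\mathbb E f(Z\cup R(y))$.

The sets $J$, $J'$, $R(z)$ and $R(y)$ are independent. The function $\Psi_v$ is the multilinear extension of a non-negative submodular function on $V$.

> **Algorithm 3: Sweep$(v)$**
>
> Let $x=x(v)$ and $c_i=x_i(1-x_i)/\lambda$. Number $V$ as $1,\dots,|V|$ so that $c_1\le c_2\le\cdots$. For each $i$ in this order:
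>
> 1. Draw $\sigma$ fresh samples of $Z$ and of $R_{<i}=R(y_1,\dots,y_{i-1})$. For each sample compute
> $$a_i=f_{Z\cup R_{<i}}(i),\qquad b_i=-f_{Z\cup R_{<i}\cup\{i+1,\dots,|V|\}}(i).$$
> Let $\hat\alpha_i$ and $\hat\beta_i$ be the two averages.
> 2. If $\hat\alpha_i\le c_i\hat\beta_i$, set $y_i=g_i=0$.
> 3. Otherwise set $y_i=x_i/(\lambda+x_i)$ and $g_i=(1-y_i)\hat\alpha_i-y_i\hat\beta_i$.
>
> Return $(y,g)$.

Put $\gamma_k=\max\{0,m-k+1\}/m$. Define the point $p(v,y)$ to be zero outside $B\cup V$, with
$$p_b=\frac{\eta z_b}{1+\eta}\quad(b\in B),\qquad p_i=\frac{1-(1-y_i)(1-\eta\mathbf 1_C(i))}{1+\eta}\quad(i\in V).$$

> **Algorithm 4: One-Pass Maximisation**
>
> 1. Run Layers and Filter. Compute $C_1,\dots,C_N$ and $u$.
> 2. Run the algorithm of Lemma 1.3 on $Q$ for $T$ rounds, starting at $0$. Scale coordinate $v^k_e$ by $\sqrt{u_e}$ if $e\in V$, and by $\sqrt{\omega_e}$ if $e\in B$. In round $t$, compute $(y^t,g^t)=\text{Sweep}(v_t)$ and supply the function
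> $$\phi_t(v)=\langle g^t,x(v)\rangle-\eta\sum_{k=1}^K(\lambda+\gamma_k)\,\delta_k(v).$$
> 3. Estimate each $\Psi_{v_t}(y^t)$ from $\sigma$ fresh samples. Return $p(v_t,y^t)$ for the round with the largest estimate.

Coordinates of scale zero do not affect $\phi_t$, by Lemma 3.5. The online algorithm works in the scaled image of $Q$, and we keep a preimage of each optimiser it finds.

## 3 Algorithm Analysis

We first prove that the output is feasible and that the reserve is small. We then derive the approximation ratio, and finally count the oracle calls.

### Feasibility

**Theorem 3.1.** *Let $v\in Q$ and $0\le y\le x(v)/\lambda$. Then $p(v,y)\in P(\mathcal M)$ and*
$$F(p(v,y))\ge(1-2\eta)\Psi_v(y).$$
*In particular, the output of Algorithm 4 is feasible.*

*Proof.* Since $\lambda m=K$, we have $y_i\le\eta\sum_kv_i^k$. Hence
$$p\le\frac1{K+1}\Big(\sum_{k\le K-m}\mathbf 1_{B_k}+\sum_{k>K-m}v^k+\mathbf 1_C\Big). \tag{2}$$
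The right side is an average of $K+1$ points of $P(\mathcal M)$, and this polytope is down-closed.

For the value, first drop the conditioning on $J'$. The empty set has probability $(1-\eta)^N\le\eta$ and $f\ge0$, so the expectation of $f(Z\cup R(y))$ remains at least $(1-\eta)\Psi_v(y)$.

Each block $D_j$ or $C_j$ is now switched on as a whole, independently, with probability $\eta$. Replace these switches, one block at a time, by independent switches for the individual elements. By Lemma 1.1, applied with all other randomness fixed, no replacement lowers the expectation. The final random set is distributed as $R((1+\eta)p)$. Another application of Lemma 1.1 gives $F(p)\ge\frac{1-\eta}{1+\eta}\Psi_v(y)$. ∎

The next two lemmas bound the size of the reserve and the scale of its values.

**Lemma 3.2.** *With probability $1-O(1/n)$, every $A\subseteq V$ satisfies $|A|\le L\operatorname{rk}(A)$.*

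*Proof.* Suppose that more than $L_0$ non-loops have value above $d$. Then the first window missed the $L_0$ most valuable non-loops. This has probability at most $(1-L_0/n)^\ell\le n^{-24}$.

Every other $e\in V$ has $f(\{e\})\le d$ and is not covered. So there is a window $(k,h)$ at whose end the score of $e$ exceeds $\theta_h$ and $e\notin\operatorname{span}(B_{k,h})$. Assign $e$ to the first such window. Had $e$ arrived at any step of that window, it would have been accepted:

- Its score exceeded $\theta_h$, and $B_k+e$ was independent, throughout the window.
- Its score was at most $\theta_{h-1}$. For $h=1$ this follows from $f(\{e\})\le d$. For $h>1$ it follows from $e\notin\operatorname{span}(B_{k,h-1})$ and the choice of the first window.
- If $k>1$, its score exceeded $\theta_h$ at the end of window $(k-1,h)$. The choice of the first window then gives $e\in\operatorname{span}(B_{k-1,h})$.

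Fix a window and a flat $\Phi$ of rank $q\ge1$. Call a step *rich* if at least $L_0q$ unread elements of $\Phi$ would be accepted at that step. Conditionally on the past, a rich step accepts an element of $\Phi$ with probability at least $L_0q/n$. The window accepts at most $q$ elements of $\Phi$, because they are independent.

If $L_0q>n$, no step is rich. Otherwise, by the Chernoff bound, the probability that all $\ell$ steps are rich is at most
$$\Pr[\operatorname{Bin}(\ell,L_0q/n)\le q]\le e^{-\ell L_0q/(8n)}\le n^{-3q}.$$
There are at most $n^q$ flats of rank $q$. So, with probability $1-O(1/n)$, no window is assigned $L_0q$ elements of any flat of rank $q\ge1$. The set $V$ has no loops, so we may take $\Phi=\operatorname{span}(A)$ and sum over the windows. ∎

From now on we fix an arrival order for which Lemma 3.2 holds.

**Lemma 3.3.** *Put $\Lambda=(K+1)f^*+u(V)$. Then $\Lambda=O(L)f^*$. If $Y\subseteq B\cup C$ contains some $C_j$, then for all $S\subseteq V$ and $i\in V$,*
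$$f_{Y\cup S}(i)\le u_i\qquad\text{and}\qquad f(Y\cup S)\le\Lambda.$$

*Proof.* The first inequality follows from submodularity. The set $Y$ is a union of $K+1$ independent sets, so $f(Y)\le(K+1)f^*$, and the second inequality follows.

Let $I\subseteq V$ be independent, and let $C(\theta)$ be the set $C$ after the scan with threshold $\theta$. Every $i$ with $u_i>\theta$ is spanned by $C(\theta)$, since otherwise that scan would have added it. Thus $I$ has at most $|C(\theta)|$ such elements.

Each element of $C(\theta)$ had marginal value above $\theta$ when it was added. We can therefore match the elements $i\in I$ with $u_i>d'/n$ to distinct elements of $C$ that were added with marginal value at least $u_i/2$. It follows that
$$u(I)\le d'+2\sum_j\big(f(C_j)-f(\emptyset)\big)\le(2N+1)f^*.$$
Finally, Lemma 3.2 and the optimality of the greedy algorithm give
$$u(V)=\int_0^\infty|\{i:u_i>t\}|\,dt\le L\int_0^\infty\operatorname{rk}\{i:u_i>t\}\,dt=L\max_Iu(I).\qquad∎$$

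### Approximation Ratio

We begin with the sampling error of one sweep. Let $\alpha_i$ and $\beta_i$ be the expectations of $a_i$ and $b_i$ given $y_1,\dots,y_{i-1}$, and put
$$\xi=\sum_{i\in V}\big(|\hat\alpha_i-\alpha_i|+|\hat\beta_i-\beta_i|\big).$$
Negative marginal values can be far larger in magnitude than positive ones, which is the source of the factor $((\bar d+\underline d)/\bar d)^2$ in [9]. The next lemma shows that they cause little error in total.

**Lemma 3.4.** *For every $v\in Q$, we have $\mathbb E\,\xi=O(\Lambda/\sqrt\sigma)$.*

*Proof.* By submodularity and Lemma 3.3, every sample satisfies
$$-b_i\le a_i\le u_i. \tag{3}$$
Hence $|a_i|$ and $|b_i|$ are at most $u_i+b_i^+$, where $b_i^+=\max\{b_i,0\}$. Given the earlier steps, each of the two estimates at step $i$ has expected error at most $(u_i+\|b_i^+\|_2)/\sqrt\sigma$. It therefore suffices to prove $\sum_i\|b_i^+\|_2=O(\Lambda)$ for every fixed $y\in[0,\frac12]^V$.

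Condition on $(J,J')$. Then $b_i^+$ is a non-decreasing function of the sets $R(z)$ and $R_{<i}$. Generate these sets by intersecting two independent draws with probabilities $\sqrt z$ and $\sqrt y$, taken coordinatewise. Let $b_i'$ and $b_i''$ be the values of $b_i$ at the two draws. Then $(b_i^+)^2\le(b_i')^+(b_i'')^+$. Using $b_i'\ge-u_i$, we obtain
$$\|b_i^+\|_2\le\mathbb E(b_i')^+\le\mathbb Eb_i'+u_i.$$

Let $Z'$ be the background of the first draw. Lowering the coordinates of $\mathbf 1_V$ to $\sqrt y$, one at a time, gives
$$\sum_i(1-\sqrt{y_i})\,\mathbb Eb_i'=\mathbb Ef(Z'\cup R(\sqrt y))-\mathbb Ef(Z'\cup V)\le\Lambda.$$
Since $1-\sqrt{y_i}\ge\frac14$ and $\mathbb Eb_i'+u_i\ge0$, we get
$$\sum_i(\mathbb Eb_i'+u_i)\le4(\Lambda+u(V))\le8\Lambda.$$
The unconditional norm of $b_i^+$ is at most the sum of its conditional norms. There are at most $4^N=O(1)$ values of $(J,J')$, which completes the proof. ∎

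Next we bound the value of one sweep. With exact expectations, $\lambda\in[\frac12,1]$ and Step 2 omitted, the inequality below is the comparison lemma of Aggarwal and Lu [4], and we follow their proof. Step 2 provides the bound on $g$.

**Lemma 3.5.** *The output of* Sweep$(v)$ *satisfies $|g_i|\le Ku_i$ for all $i$. For every $o\in[0,1]^V$,*
$$\Psi_v(o)+\lambda\Psi_v(0)\le\kappa\Psi_v(y)+\langle g,o-x(v)\rangle+\xi.$$

*Proof.* For the first claim, only Step 3 needs checking. By (3), we have $g_i\le\hat\alpha_i\le u_i$. If $\hat\beta_i\le0$, then $g_i\ge0$. If $\hat\beta_i>0$, then $\hat\alpha_i>c_i\hat\beta_i\ge0$. In that case $1-x_i\ge\eta$ gives
$$-g_i\le x_i\hat\beta_i/\lambda\le Kc_i\hat\beta_i\le Ku_i.$$

Write $\Psi=\Psi_v$. Change $o$ into $y$ one coordinate at a time, in the order of the sweep. By submodularity, the partial derivative of $\Psi$ at step $i$ lies in $[-\beta_i,\alpha_i]$. Since $o_i-y_i=o_i(1-y_i)-(1-o_i)y_i$,
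$$\Psi(o)-\Psi(y)\le\sum_i\big[o_i(1-y_i)\alpha_i+(1-o_i)y_i\beta_i\big]. \tag{4}$$

For every $i$ we claim that
$$o_i(1-y_i)\hat\alpha_i+(1-o_i)y_i\hat\beta_i\le\lambda y_i\hat\alpha_i+c_i(1-y_i)\hat\beta_i+(o_i-x_i)g_i. \tag{5}$$
In Step 3 this is an equality, because $x_i(1-y_i)=\lambda y_i$ and $c_i(1-y_i)=y_i(1-x_i)$. In Step 2 we have $-\hat\beta_i\le\hat\alpha_i\le c_i\hat\beta_i$. Then $\hat\beta_i\ge0$ and $o_i\hat\alpha_i\le c_i\hat\beta_i$, which is (5).

The net coefficients of $\hat\alpha_i$ and $\hat\beta_i$ in (5) have absolute value at most $1$. Replacing the estimates by $\alpha_i$ and $\beta_i$ therefore costs at most $\xi$ in total.

It remains to sum the first two terms on the right of (5). Telescoping gives $\sum_iy_i\alpha_i=\Psi(y)-\Psi(0)$. Put $\psi_i=\Psi(y_1,\dots,y_i,1,\dots,1)\ge0$ and $c_0=0$. Since the $c_i$ are non-decreasing and at most $\frac1{4\lambda}$,
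$$\sum_ic_i(1-y_i)\beta_i=\sum_ic_i(\psi_i-\psi_{i-1})=c_{|V|}\Psi(y)-\sum_i(c_i-c_{i-1})\psi_{i-1}\le\frac{\Psi(y)}{4\lambda}.$$
Substituting into (4) proves the lemma. ∎

The term $\lambda\Psi_v(0)$ will pay for the discarded elements. We bound it from below using the weights of the layers. For $b\in B$, let $X_{<b}$ be the set of elements of $D_J$ accepted before $b$. By the definition of the score,
$$w_b=\mathbb E\big[f_{X_{<b}}(b)\mid b\in D_J\big]. \tag{6}$$

**Lemma 3.6.** *We have $\eta\,w(B)\le f^*$. For every $v\in Q$,*
$$\Psi_v(0)\ge\eta\sum_{k=1}^K\big(\omega(B_k)-\delta_k(v)\big)-2\eta f^*.$$

*Proof.* Summing (6) in order of acceptance gives $\mathbb Ef(D_J)=f(\emptyset)+\eta\,w(B)$. As in Theorem 3.1, this is at most $F(\eta\mathbf 1_B)$. That value is at most $f^*$, because $\eta\mathbf 1_B\in P(\mathcal M)$.

In the same order, an element $b\in D_J\cap R(z)$ adds at least $f_{X_{<b}}(b)$ to its predecessors in $D_J\cap R(z)$. Hence $\mathbb Ef(D_J\cap R(z))\ge\eta\sum_bz_b\omega_b$. Each element lies in $C_{J'}$ with probability at most $2\eta$, so Lemma 1.2 completes the proof. ∎

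Let $O$ be the part of $OPT$ that arrives after the prefix. Put $O^+=O\cap V$ and $O^-=O\setminus V$, and define
$$P_k=\max\{\omega(B'):B'\subseteq B_k,\ B'\cup O^+\in\mathcal I\},\qquad \Delta_k=\omega(B_k)-P_k.$$
Thus $\Delta_k$ is the least weight that layer $k$ must give up to make room for $O^+$.

**Lemma 3.7.** *We have $\Delta_1\ge\Delta_2\ge\dots\ge\Delta_K\ge0$, and*
$$\sum_{e\in O^-}\bar s(e)\le\lambda\eta\sum_{k=1}^KP_k+O(\eta)f^*.$$

*Proof.* Put $\tau_h=\theta_h-\theta_{h+1}$ for $1\le h<H$, and $\tau_H=\theta_H$. The greedy algorithm in $\mathcal M/O^+$ shows that
$$P_k=\sum_{h=1}^H\tau_h\big(\operatorname{rk}(B_{k,h}\cup O^+)-|O^+|\big). \tag{7}$$
Consequently,
$$\Delta_k=\sum_{h=1}^H\tau_h\Big(|O^+|-\big[\operatorname{rk}(B_{k,h}\cup O^+)-\operatorname{rk}(B_{k,h})\big]\Big).$$
The acceptance rule ensures that $B_{k,h}\subseteq\operatorname{span}(B_{k-1,h})$. By submodularity of the rank, the square bracket is non-decreasing in $k$. This proves the first claim.

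Every $e\in O^-$ has $f(\{e\})\le d$. Delete from $O^-$ the elements with $\bar s(e)\le\theta_H$, which contribute at most $n\theta_H\le\eta f^*$ to the sum. Each remaining $e$ is spanned by the set $W_h$ with $\theta_h<\bar s(e)\le\theta_{h-1}$.

We replace these elements one at a time by members of the corresponding $W_h$. If $I$ is the current independent set, some $e'\in W_h$ lies outside $\operatorname{span}(I-e)$, since otherwise $e\in\operatorname{span}(I-e)$. Then $I-e+e'$ is independent and $\bar s(e)\le(1+\eta)\bar s(e')$. We end with a set $O'$ of covered elements, disjoint from $O^+$, such that $O'\cup O^+\in\mathcal I$.

Fix $k\le m$. The elements of $O'$ with $s_k(e)>\theta_h$ are spanned by $B_{k,h}$, so there are at most $\operatorname{rk}(B_{k,h}\cup O^+)-|O^+|$ of them. Also, since $s_k(e)\le\theta_0$,
$$s_k(e)\le\theta_H+(1+\eta)\sum_{h=1}^H\tau_h\mathbf 1[s_k(e)>\theta_h].$$
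By (7), it follows that $\sum_{e\in O'}s_k(e)\le\eta f^*+(1+\eta)P_k$.

Average this over $k\le m$, using $1/m=\lambda\eta$ and $P_k\ge0$. By Lemma 3.6 we have $\lambda\eta\sum_kP_k\le2f^*$, so the factors $1+\eta$ cost only $O(\eta)f^*$. ∎

We can now account for the discarded elements after part of the layers has been removed.

**Lemma 3.8.** *For every $v\in Q$,*
$$f(O)\le\Psi_v(\mathbf 1_{O^+})+\eta\sum_{k=1}^K\gamma_k\delta_k(v)+\lambda\eta\sum_{k=1}^KP_k+O(\eta)f^*.$$

*Proof.* Fix $k\le m$, and draw $j\in[N]$ uniformly and independently. Every element lies in $Z\cup D^k_{J+j}$ with probability at most $2\eta$. Here $J$ is the same set that appears in $Z$. By Lemma 1.2,
$$(1-2\eta)f(O)\le\mathbb Ef(O\cup Z\cup D^k_{J+j}).$$
We build the set on the right from $O^+\cup Z$, whose expected value is $\Psi_v(\mathbf 1_{O^+})$, in three steps.

1. Add $D^k_J\setminus R(z)$ in order of acceptance. When $b$ is added, the current set contains $X_{<b}$. By (6), the expected increase is at most
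$$\eta\sum_{b\in B_1\cup\dots\cup B_k}(1-z_b)w_b\le\eta\sum_{k'\le k}\delta_{k'}(v)+\eta f^*.$$
2. If $j\notin J$, add $D^k_j$ in order of acceptance. When $b$ is added, the current set contains all elements of $D_{J+j}$ accepted before $b$. For fixed $j$, the set $J+j$ is independent of the event $j\notin J$. So the expected increase is at most $w(B)/N\le\eta f^*$.
3. Add $O^-$, which is disjoint from $B\cup V$. The current set contains $D^k_{J+j}$, so the expected increase is at most $\sum_{e\in O^-}s_k(e)$.

Now average over $k=1,\dots,m$. The term $\delta_{k'}(v)$ occurs for a fraction $\gamma_{k'}$ of these values. Lemma 3.7 bounds the average of the last increase. ∎

**Theorem 3.9.** *With probability $1-O(1/\log n)$, Algorithm 4 returns a point $p\in P(\mathcal M)$ with*
$$F(p)\ge\Big(\frac{16}{1+17\sqrt5}-\epsilon\Big)f(OPT).$$

*Proof.* We may assume $f^*>0$. Define $v^*\in Q$ by taking, in each layer $k>K-m$, the set $O^+$ together with a subset of $B_k$ attaining $P_k$. Then $x(v^*)=(1-\eta)\mathbf 1_{O^+}$. Moreover, $\delta_k(v^*)$ equals $\Delta_k$ for $k>K-m$ and is zero otherwise.

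Fix a round $t$, with sampling error $\xi_t$, and write $\Psi=\Psi_{v_t}$. Theorem 3.1 with $y=0$ gives $\Psi(0)\le2f^*$. Hence $\Psi(\mathbf 1_{O^+})\le f(O^+)+\Psi(0)\le3f^*$. By Lemma 1.1,
$$\Psi(\mathbf 1_{O^+})\le\Psi(x(v^*))+3\eta f^*.$$
Insert this into Lemma 3.8. Then apply Lemma 3.5 with $o=x(v^*)$, and bound $\Psi(0)$ by Lemma 3.6. The result is
$$f(O)\le\kappa\Psi(y^t)+\langle g^t,x(v^*)-x(v_t)\rangle+\eta\sum_k(\lambda+\gamma_k)\delta_k(v_t)-\lambda\eta\sum_k\Delta_k+\xi_t+O(\eta)f^*.$$
By the definition of $\phi_t$, this reads
$$f(O)\le\kappa\Psi(y^t)+\phi_t(v^*)-\phi_t(v_t)+\eta\,\Gamma+\xi_t+O(\eta)f^*, \tag{8}$$
where
$$\Gamma=\sum_{k>K-m}\gamma_k\Delta_k-\lambda\sum_{k\le K-m}\Delta_k.$$
The $\Delta_k$ are non-negative and non-increasing by Lemma 3.7. Together with (1), this gives
$$\Gamma\le\Delta_{K-m}\Big(\frac{(2m-K)(2m-K+1)}{2m}-\frac{K(K-m)}m\Big)\le0.$$

We next bound the regret. Put $U=u(V)+\omega(B)$, which is $O(L)f^*$ by Lemmas 3.3 and 3.6. In the scaled coordinates, $Q$ has diameter at most $\sqrt{KU}$. The coefficient of $v_e^k$ in $\phi_t$ has absolute value at most $Ku_e$ for $e\in V$, by Lemma 3.5, and at most $K\omega_e$ for $e\in B$. The scaled gradients therefore have norm at most $K\sqrt{KU}$. For large enough $c_K$, Lemma 1.3 gives
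$$\frac1T\sum_t\big(\phi_t(v^*)-\phi_t(v_t)\big)\le O(UT^{-1/4})\le\eta f^*.$$

Besides the failure of Lemma 3.2, there are three bad events, each of probability $O(1/\log n)$.

- *The average of the $\xi_t$ exceeds $\eta f^*$.* By Lemma 3.4 its expectation is $O(f^*/\log n)$, and Markov's inequality applies.
- *Some estimate in Step 3 of Algorithm 4 is off by more than $\eta f^*$.* The samples lie in $[0,\Lambda]$. Chebyshev's inequality bounds this probability by $T\Lambda^2/(\sigma\eta^2{f^*}^2)$.
- *We have $f(O)<(1-\eta)f^*$.* Over the random order, each element falls in the prefix with the same probability, which is at most $1/\ln n$. Lemma 1.1 gives $\mathbb E[f^*-f(O)]\le f^*/\ln n$. Since $f^*-f(O)\ge0$, Markov's inequality applies.

Suppose none of these occurs. Averaging (8) over $t$ shows that the selected round has $\Psi_{v_t}(y^t)\ge(1/\kappa-O(\eta))f^*$. By Theorem 3.1, $F(p)\ge(\rho-O(\eta))f^*$. Taking $K$ to be a large enough multiple of $1/\epsilon$ completes the proof. ∎

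### Running Time

**Theorem 3.10.** *With probability $1-O(1/n)$, Algorithm 4 stores $O(r\log^4n)$ elements and $\tilde O(r)$ numbers, makes $O(n)+\tilde O(r)$ value calls, and makes at most $n+n/\ln n+\tilde O(r)$ independence calls. With $\tilde O(r^2)$ further independence calls, its output $p$ can be rounded to a set $S\in\mathcal I$ with $\mathbb Ef(S)\ge F(p)$.*

*Proof.* Assume the event of Lemma 3.2. The algorithm stores $B$, the sets $W_h$ and $V$, which have total size at most $(K+H+L)r$. Every oracle call involves only stored elements and the element being read.

During the pass, each element costs $O(K2^N)=O(1)$ value calls. Each of the at most $n/\ln n$ prefix elements costs at most two independence calls. A later element costs at most one, unless it reaches Step 4 of Filter. In that case it costs at most $m$ more and is stored, so this happens at most $(H+L)r$ times.

Building $C$ takes $O(|V|\log n)$ calls to each oracle. A linear optimisation over $Q$ consists of $m$ runs of the greedy algorithm, and takes $O(|V|+r)$ independence calls. A sweep and the estimate of its value take at most $4\sigma|V|+\sigma$ value calls. Since $T$, $\sigma$ and $L$ are polylogarithmic in $n$, everything after the pass takes $\tilde O(r)$ calls, $\tilde O(r)$ stored numbers and polynomial time.

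For the rounding, let $q$ be the right side of (2). It is an explicit convex combination of $O(T)$ independent sets. Round $q$ by Lemma 1.4, and then keep each chosen element $e$ independently with probability $p_e/q_e$. The expected value after this thinning is a submodular function of the rounded set. Its multilinear extension at $q$ equals $F(p)$, so $\mathbb Ef(S)\ge F(p)$. ∎

A standard hidden-element argument (compare [24]) shows that these counts leave little room.

**Proposition 3.11.** *Suppose that on every instance with $n$ elements and rank $r$, with probability at least $\pi$, an algorithm returns $p\in P(\mathcal M)$ with $F(p)\ge0.4f^*$ after at most $q_I$ independence calls and $q_V$ value calls. Put $n'=n-r+1$. Then*
$$q_I\ge\pi n'-1\qquad\text{and}\qquad q_V\ge\pi n'/2-5.$$

*Proof.* Take $r-1$ coloops that do not affect $f$, and a set $A$ of $n'$ other elements. Choose $e^*\in A$ uniformly. It suffices to bound the success probability for fixed random bits of the algorithm.

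For the first bound, let $f(S)=|S\cap A|$, and let $e^*$ be the only non-loop in $A$. Consider the run in which every set meeting $A$ is declared dependent, stopped once it exceeds $q_I$ independence calls. The true run agrees with it unless some queried set meets $A$ in exactly $\{e^*\}$. A successful output has support exactly $\{e^*\}$ within $A$. So at most $q_I+1$ choices of $e^*$ lead to success.

For the second bound, let the elements of $A$ be parallel, and let
$$f(S)=\min\{1,\ |S\cap A|/3+\mathbf 1[e^*\in S]\}.$$
Consider the run answered by $\min\{1,|S\cap A|/3\}$, stopped once it exceeds $q_V$ value calls. Each answer is wrong for at most two choices of $e^*$. On $P(\mathcal M)$ we have $F(p)\le\frac13+\frac23p_{e^*}$, so success requires $p_{e^*}\ge\frac1{10}$. Hence at most $2q_V+10$ choices of $e^*$ lead to success. ∎

Thus, when $r\le n/\log^cn$ for a suitable constant $c$, our number of independence calls is optimal up to a factor $1+o(1)$ among algorithms that succeed with probability $1-o(1)$. Our number of value calls is optimal up to a constant factor. Both statements hold even against algorithms with unlimited memory and passes.

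## 4 Discussion and Future Work

A ratio above $\frac1e$ for non-monotone submodular maximisation over a matroid can be obtained in one random-order pass, with nearly minimal memory and about one independence call per element. The proof uses only that the prefix is a uniformly random ordered sample. The remaining elements may arrive in any order.

The result has three limitations. The constant in the $O(n)$ value calls is $2^{O(1/\epsilon^2)}$, as the scores are computed exactly, and the powers of $\log n$ in $\tilde O(r)$ are large. The bounds are therefore asymptotic, and for $r$ close to $n$ our independence count exceeds that of [9] by logarithmic factors. Rounding by Lemma 1.4 costs $\tilde O(r^2)$ independence calls, which dominates once $r$ is around $\sqrt n$. Finally, $0.41$ is below the offline ratio of [5].

The last gap has a specific source. If removing layer elements did not weaken the discarding test, we could take $m=K$ and $\lambda=1$, and the proof would give $\frac49$. Updating the layers during the pass might recover part of this loss. Whether one random-order pass can match the offline ratio in polynomial time remains open.
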